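# An elementary proof of 3D to 1D convergence for optimal transport on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal transport in a network of three-dimensional pipes whose radius tends to zero. The main theorem of Burger, Fazeny, Mordant and Pietschmann (arXiv:2601.14457) states that every limit of optimal couplings is optimal on the underlying metric graph. We give a short proof that uses neither duality, cyclical monotonicity nor the gluing lemma. The lower bound for the cost comes from the fact that the networks are nested, and the upper bound from one explicit coupling. The optimal costs converge as well, with no regularity assumption on the marginals. We close with an example.

## 1 Introduction

The transport problem of Monge and Kantorovich asks for the cheapest way to rearrange one distribution of mass into another [13]. If the mass is confined to a domain, a natural price for moving it from $x$ to $y$ is the squared length of a shortest path inside that domain. The minimal total price is then the squared **Wasserstein distance** of the domain.

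Gas networks are commonly modeled by metric graphs, on which this distance has been studied in [9, 10]. Real pipes have a radius $\varepsilon>0$, so one would like to recover the graph model as $\varepsilon\to0$. For the static problem, this is the content of the main theorem of M. Burger, A. Fazeny, G. Mordant and J.-F. Pietschmann [6, Theorem 3]. The difficulty is that the marginals, the domain and the cost $c_\varepsilon$ all vary, while the limit cost $c_0$ is infinite off the graph.

Stability results of this kind are usually obtained in one of two ways. The first passes to the limit in the inequalities defining cyclical monotonicity, as in [13, Theorem 5.20], and relies on the equivalence of cyclical monotonicity and optimality [13, Theorem 5.10]. This is the route of [6], to which we return in Section 4. The second transfers couplings from one pair of marginals to another. The continuity of the set of couplings was shown by Bergin [2], and proofs by the gluing lemma appear in [4, 11]. For varying spaces there is a corresponding theory under Gromov–Hausdorff convergence, see [12] and [13, Chapter 28]. To apply any of these general results to pipes, one must first establish a uniform two-sided comparison between the three-dimensional cost and the graph cost.

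The proof in Section 3 needs neither such a comparison nor any theorem of optimal transport. Its starting point is that a thin network is contained in every thicker one. We may therefore evaluate all couplings of radius $\varepsilon\le\delta$ with the *fixed* continuous cost $c_\delta\le c_\varepsilon$, let $\varepsilon\to0$, and only then let $\delta\to0$. The last step requires just the pointwise convergence of $c_\delta$ on the graph. In particular, no measure is projected onto the graph, and the shape of the pipe junctions plays no role.

The individual tools are classical. Approximating a cost from below is standard in transport [13, Lemma 4.3] and in $\Gamma$-convergence [8, Chapter 5]. The compactness argument for curves is the one that yields shortest paths [5, Section 2.5]. Our competitor adapts the block approximation of Carlier, Duval, Peyré and Schmitzer [7, Definition 2.9] to varying marginals. The leftover mass is placed by a product measure, as in the rounding procedure of [1].

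## 2 Static transport on networks

We work in the setting of [6, Section 3].

### 2.1 Metric graphs

Let $\mathcal N_0\subset\mathbb R^3$ be a finite connected embedded **metric graph**. Thus $\mathcal N_0$ is a connected union of finitely many edges that meet only at common endpoints, each edge being the image of a compact interval under an injective, piecewise $C^1$ curve of unit speed. Straight pipes are a special case.

The graph distance $d_0(x,y)$ is the infimum of the lengths of piecewise $C^1$ curves in $\mathcal N_0$ from $x$ to $y$. We use two of its basic properties.

* **(G1)** The function $d_0$ is finite and continuous on $\mathcal N_0\times\mathcal N_0$ for the Euclidean topology.
* **(G2)** Every Lipschitz curve in $\mathcal N_0$ from $x$ to $y$ has length at least $d_0(x,y)$.

Finiteness follows from connectedness. If $x_n\to x$, then for large $n$ the point $x_n$ lies on an edge containing $x$, and the arc length between them tends to zero. This gives (G1). For (G2) with $x\ne y$, the image of the curve contains a simple arc from $x$ to $y$. That arc is no longer than the curve, and it consists of finitely many pieces of edges.

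### 2.2 3D networks and their cost

For $0\le\varepsilon\le1$, let $\mathbb B_\varepsilon$ be the closed ball of radius $\varepsilon$ around the origin, and put $\mathcal N_\varepsilon:=\mathcal N_0+\mathbb B_\varepsilon$. These compact sets decrease to $\mathcal N_0$ as $\varepsilon\downarrow0$. The cost is

$$
c_\varepsilon(x,y):=\inf_\gamma\int_0^1\|\dot\gamma_t\|^2+\iota_{\mathcal N_\varepsilon}(\gamma_t)\,\mathrm dt ,
$$

where $\gamma$ runs over the piecewise $C^1$ curves from $x$ to $y$, and $\iota_{\mathcal N_\varepsilon}$ equals $0$ on $\mathcal N_\varepsilon$ and $+\infty$ elsewhere. Since $\mathcal N_\varepsilon$ is closed, the integral is finite only for curves that stay in $\mathcal N_\varepsilon$.

Let $d_\varepsilon(x,y)$ be the infimum of the lengths of those curves. A curve of length $\ell<L$ has speed at most $L$ after the change of time $s(t)=L^{-1}\int_0^t(\|\dot\gamma_r\|+L-\ell)\,\mathrm dr$. Together with the Cauchy–Schwarz inequality, this shows that $c_\varepsilon=d_\varepsilon^2$. A thicker network admits more curves, so

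$$
c_\delta\le c_\varepsilon\le c_0\qquad\text{for }0\le\varepsilon\le\delta\le1. \tag{1}
$$

Throughout, $\mu_\varepsilon$ and $\nu_\varepsilon$ are probability measures concentrated on $\mathcal N_\varepsilon$. We assume that they converge weakly to $\mu_0,\nu_0\in\mathcal P(\mathcal N_0)$ as $\varepsilon\to0$, where $\varepsilon$ may also run through a sequence. Writing $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, we study

$$
\operatorname{OT}(\mu_\varepsilon,\nu_\varepsilon,c_\varepsilon):=\inf_{\pi\in\Pi(\mu_\varepsilon,\nu_\varepsilon)}\int c_\varepsilon\,\mathrm d\pi . \tag{OT}
$$

We abbreviate this value by $\operatorname{OT}_\varepsilon$.

## 3 The zero-width limit

Besides monotone convergence, we need three textbook facts, in which $K\subset\mathbb R^m$ is compact. For the first two see [3], and for the third see [5, Section 2.5].

* *Weak compactness.* Every sequence in $\mathcal P(K)$ has a weakly convergent subsequence. For measures on $K$, weak convergence in $\mathbb R^m$ is equivalent to convergence of the integrals of all $f\in C(K)$.
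* *Portmanteau inequality.* If $\rho_n\to\rho$ weakly and $U$ is open, then $\liminf_n\rho_n(U)\ge\rho(U)$.
* *Arzelà–Ascoli.* Every sequence of $L$-Lipschitz curves $[0,1]\to K$ has a subsequence converging uniformly to an $L$-Lipschitz curve.

### 3.1 Properties of the cost

**Lemma 1.** *Let $0\le\varepsilon\le1$.*

*(i) For $p,q\in\mathcal N_0$ and $u,v\in\mathbb B_\varepsilon$, we have $d_\varepsilon(p+u,q+v)\le d_0(p,q)+\|u-v\|$.*

*(ii) The cost $c_\varepsilon$ is continuous on $\mathcal N_\varepsilon\times\mathcal N_\varepsilon$.*

*(iii) For $x,y\in\mathcal N_0$, we have $c_\delta(x,y)\uparrow c_0(x,y)$ as $\delta\downarrow0$.*

*Proof.* (i) Translate by $u$ a curve in $\mathcal N_0$ from $p$ to $q$. Then follow the segment from $q+u$ to $q+v$, which lies in $q+\mathbb B_\varepsilon$.

(ii) Let $x_n=p_n+u_n\to x$ with $p_n\in\mathcal N_0$ and $u_n\in\mathbb B_\varepsilon$. Every subsequence has a further subsequence along which $p_n\to p$ and $u_n\to u$. Then $x=p+u$, and (i) and (G1) give $d_\varepsilon(x_n,x)\to0$. Hence this holds along the whole sequence, and the triangle inequality yields the claim.

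(iii) By (1), $d_\delta(x,y)$ increases to a limit that is at most $d_0(x,y)$. Let $L$ exceed this limit. For every $k\ge1$ there is an $L$-Lipschitz curve $[0,1]\to\mathcal N_{1/k}$ from $x$ to $y$. By Arzelà–Ascoli, a subsequence converges to an $L$-Lipschitz curve from $x$ to $y$ in $\bigcap_k\mathcal N_{1/k}=\mathcal N_0$. Thus $d_0(x,y)\le L$ by (G2). $\square$

By (i), we have $c_\varepsilon\le M:=(\max d_0+2)^2$ on $\mathcal N_\varepsilon\times\mathcal N_\varepsilon$. By (ii) and weak compactness, the infimum in (OT) is attained.

### 3.2 Main results

We first show that any transport on the graph can be imitated in the pipes at almost no extra cost.

**Proposition 1.** *We have $\limsup_{\varepsilon\to0}\operatorname{OT}_\varepsilon\le\operatorname{OT}_0$.*

*Proof.* Fix $\sigma\in\Pi(\mu_0,\nu_0)$ and $\eta\in(0,1)$. There is $r>0$ such that, for all $\varepsilon\le r$, all $x,y\in\mathcal N_0$ and all $x',y'\in\mathcal N_\varepsilon$,

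$$
\|x-x'\|\le r\ \text{ and }\ \|y-y'\|\le r\quad\Longrightarrow\quad c_\varepsilon(x',y')\le c_0(x,y)+\eta . \tag{2}
$$

Indeed, Lemma 1(i) gives $d_\varepsilon(x',y')\le d_0(p,q)+2r$ for points $p,q\in\mathcal N_0$ within $2r$ of $x,y$, respectively, and $d_0$ is bounded and uniformly continuous.

Take a grid of open cubes of diameter $r$ whose faces are $(\mu_0+\nu_0)$-null. A suitable translate of any such grid will do, since only countably many planes of a given direction carry mass. Let $A$ and $B$ range over the finitely many cubes that meet $\mathcal N_0$. By the portmanteau inequality, all sufficiently small $\varepsilon\le r$ satisfy

$$
\mu_\varepsilon(A)\ge(1-\eta)\,\mu_0(A),\qquad \nu_\varepsilon(B)\ge(1-\eta)\,\nu_0(B)\qquad\text{for all }A,B. \tag{3}
$$

For such $\varepsilon$, define

$$
\tau:=(1-\eta)\sum_{A,B}\sigma(A\times B)\;\frac{\mu_\varepsilon|_A}{\mu_\varepsilon(A)}\otimes\frac{\nu_\varepsilon|_B}{\nu_\varepsilon(B)} .
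$$

Terms of weight zero are omitted, so by (3) no denominator vanishes. The measure $\tau$ has mass $1-\eta$. Again by (3), its first marginal satisfies

$$
\tau_1=(1-\eta)\sum_A\mu_0(A)\,\frac{\mu_\varepsilon|_A}{\mu_\varepsilon(A)}\le\mu_\varepsilon ,
$$

and likewise $\tau_2\le\nu_\varepsilon$. The remainders $\mu_\varepsilon-\tau_1$ and $\nu_\varepsilon-\tau_2$ are therefore nonnegative measures of mass $\eta$, and

$$
\tau+\frac1\eta\,(\mu_\varepsilon-\tau_1)\otimes(\nu_\varepsilon-\tau_2)\in\Pi(\mu_\varepsilon,\nu_\varepsilon).
$$

Applying (2) on each block $A\times B$ gives $\int c_\varepsilon\,\mathrm d\tau\le\int c_0\,\mathrm d\sigma+\eta$. The second summand has mass $\eta$, so it costs at most $M\eta$. Hence

$$
\limsup_{\varepsilon\to0}\operatorname{OT}_\varepsilon\le\int c_0\,\mathrm d\sigma+(1+M)\,\eta .
$$

Now let $\eta\to0$ and minimize over $\sigma$. $\square$

We can now prove [6, Theorem 3], together with the convergence of the optimal costs.

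**Theorem 1.** *Let $\mu_\varepsilon,\nu_\varepsilon\in\mathcal P(\mathcal N_\varepsilon)$ converge weakly to $\mu_0,\nu_0\in\mathcal P(\mathcal N_0)$, and for each $\varepsilon>0$ let $\pi_\varepsilon^\star$ be an arbitrary optimizer of (OT).*

*(a) Every sequence $\varepsilon_n\to0$ has a subsequence along which $\pi^\star_{\varepsilon_n}$ converges weakly, and every such limit is an optimizer of (OT) for $\varepsilon=0$.*

*(b) If the optimizer $\pi_0^\star$ for $\varepsilon=0$ is unique, then $\pi^\star_\varepsilon\to\pi^\star_0$ weakly as $\varepsilon\to0$.*

*(c) In all cases, $\operatorname{OT}_\varepsilon\to\operatorname{OT}_0$.*

*Proof.* All couplings live on the compact set $\mathcal N_1\times\mathcal N_1$, so convergent subsequences exist. Suppose that $\varepsilon_n\to0$ and $\pi^\star_{\varepsilon_n}\to\pi$ weakly. Marginals pass to the limit, so $\pi\in\Pi(\mu_0,\nu_0)$.

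Fix $\delta\in(0,1]$. As soon as $\varepsilon_n\le\delta$, the coupling $\pi^\star_{\varepsilon_n}$ lives on $\mathcal N_\delta\times\mathcal N_\delta$, where $c_\delta$ is continuous by Lemma 1(ii). With (1), we obtain

$$
\int c_\delta\,\mathrm d\pi=\lim_n\int c_\delta\,\mathrm d\pi^\star_{\varepsilon_n}\le\liminf_n\int c_{\varepsilon_n}\,\mathrm d\pi^\star_{\varepsilon_n}=\liminf_n\operatorname{OT}_{\varepsilon_n}.
$$

Let $\delta\downarrow0$. Since $\pi$ lives on $\mathcal N_0\times\mathcal N_0$, the left-hand side tends to $\int c_0\,\mathrm d\pi$ by Lemma 1(iii) and monotone convergence. Combining this with Proposition 1 gives

$$
\operatorname{OT}_0\le\int c_0\,\mathrm d\pi\le\liminf_n\operatorname{OT}_{\varepsilon_n}\le\limsup_n\operatorname{OT}_{\varepsilon_n}\le\operatorname{OT}_0 .
$$

Thus $\pi$ is optimal and $\operatorname{OT}_{\varepsilon_n}\to\operatorname{OT}_0$. This proves (a). Every sequence of radii tending to zero has a subsequence to which the argument applies, which proves (b) and (c). $\square$

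*Remark 1.* Part (c) is stated in [6, Proposition 1] for absolutely continuous marginals with atomless limits. Neither assumption is needed, so mass may concentrate at the junctions. The supports of $\mu_\varepsilon$ and $\nu_\varepsilon$ also need not be all of $\mathcal N_\varepsilon$.

*Remark 2.* In this section, the square in $c_\varepsilon=d_\varepsilon^2$ was used only as a continuous, nonnegative and nondecreasing function. The proof therefore applies to the costs $d_\varepsilon^{\,p}$ for every $1\le p<\infty$, including the exponent $p=3$ that arises for gas flow in [10]. The ambient dimension is equally irrelevant.

## 4 Illustration: a single bend

A network with two pipes shows why we did not compare the three-dimensional couplings with $c_0$ directly. Let $e_1,e_2,e_3$ be the standard basis, and let $\mathcal N_0$ consist of the segments $[0,e_1]$ and $[0,e_2]$. Then $c_0(e_1,e_2)=4$.

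First, the polygonal path from $e_1$ through $(\varepsilon,\varepsilon,0)$ to $e_2$ stays in $\mathcal N_\varepsilon$, so

$$
c_\varepsilon(e_1,e_2)\le4\big((1-\varepsilon)^2+\varepsilon^2\big)=c_0(e_1,e_2)-8\varepsilon(1-\varepsilon).
$$

Cutting the corner saves an amount of order at least $\varepsilon$, and by continuity the same is true for nearby pairs of points. The comparison with error $K\varepsilon^2$ used in the proof of [6, Proposition 1] is therefore not available in general.

Second, consider the approximate monotonicity condition

$$
c_0(x_1,y_1)+c_0(x_2,y_2)\le c_0(x_1,y_2)+c_0(x_2,y_1)+\delta,\qquad 0<\delta<8 .
$$

Take $x_1=y_2=e_1+te_3$ and $x_2=y_1=e_2+te_3$. For $0<t\le\varepsilon$, these points lie in $\mathcal N_\varepsilon\setminus\mathcal N_0$, and the condition holds because both sides are infinite. For $t=0$ it reads $8\le\delta$ and fails. The set defined by this condition is thus not closed, although the passage to the limit in the proof of [6, Theorem 3] uses its closedness. The proof above avoids this step, because weak convergence of the couplings is only applied to functions that are continuous on a compact set carrying them. By Theorem 1, the conclusions of both statements in [6] hold.
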